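\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}

\title{\bfseries Compactly supported generators of the Gneiting class:\\ bounds for the critical dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
We ask which functions $\varphi$ generate a Gneiting covariance $h(t)^{-d/2}\varphi(\|x\|_2^2/h(t))$, $x\in\R^d$, for at least one continuous, positive and nonconstant $h$. A necessary condition of Zastavnyi and Porcu amounts to positive definiteness of $\varphi(\|\cdot\|_2^2)$ in dimension $d+2$. We show that it is not sufficient, even for smooth generators with compact support, while positive definiteness in dimension $d+3$ is sufficient. On the scale of real dimensions the transition takes place at $d+\gamma_*$, where $\gamma_*$ does not depend on $d$ and $7/3\le\gamma_*<3$. Finally, we prove that the necessary dimension $d+2$ cannot be raised, and that it gives the exact condition for the Askey and generalized Wendland families.
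\end{abstract}

\section{Introduction}

A covariance function that vanishes beyond a finite distance produces sparse matrices, and this makes prediction feasible for large data sets \cite{FGN}. For data indexed by space and time, a standard nonseparable model is that of Gneiting \cite{Gn02},
\begin{equation}\label{K}
K(x,t):=h(t)^{-d/2}\,\varphi\left(\frac{\|x\|^2}{h(t)}\right),\qquad (x,t)\in\R^d\times E,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm and $E$ is a real linear space, usually the time axis. In Gneiting's theorem the generator $\varphi$ is completely monotone, so it cannot have compact support. One would like to know which other generators are allowed.

Zastavnyi and Porcu \cite{ZP} raised this question and found necessary conditions. Their main restriction on an integrable generator is the following: if \eqref{K} is positive definite for a continuous nonconstant $h$, then the spectral density of $\varphi(\|x\|^2)$ decreases along rays. Let $\Phi_D$ be Schoenberg's class of those $\varphi$ for which $\varphi(\|\cdot\|^2)$ is positive definite in dimension $D$; it is defined for every real $D\ge1$. The restriction then reads $\varphi\in\Phi_{d+2}$. In other words, interaction with time costs the generator at least two dimensions.

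Later work has supplied examples. The closest to ours is that of Emery and Porcu \cite{EP}, who showed that the generator may be the radial profile of a positive definite function in a finite dimension, and thereby obtained models with compact spatial support. Porcu, Bevilacqua and Genton \cite{PBG} constructed related Wendland models whose support shrinks with the time lag. Thus the existence of compactly supported models is known. Our concern is how far the condition of \cite{ZP} is from a characterization. To exclude a generator one must exclude every continuous nonconstant $h$, with no monotonicity or smoothness to rely on. We know of no earlier result that does this for a member of $\Phi_{d+2}$.

Write $\G_d$ for the set of continuous $\varphi$ such that \eqref{K} is positive definite for some $E$ and some continuous, positive, nonconstant $h$. We prove that
\[
\Phi_{d+3}\subsetneq\G_d\subsetneq\Phi_{d+2}\qquad\text{for every } d\in\N .
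\]
More precisely, there is a constant $\gamma_*$, independent of $d$, with
\[
\tfrac73\le\gamma_*<3
\]
and with the following properties. For $\gamma>\gamma_*$, one nonconstant $h$ on $\R$ serves all generators in $\Phi_{d+\gamma}$. For $0\le\gamma<\gamma_*$, the class $\Phi_{d+\gamma}$ contains a smooth, compactly supported function outside $\G_d$. If $\gamma<7/3$, the example can be chosen so that no other power of $h$ in front of $\varphi$ repairs it.

The lower bound is the main point of the paper. It comes from the inequality
\[
\Big(\int f^3\Big)^2\le\frac9{10}\int f\int f^5
\]
for continuous, nonnegative, compactly supported positive definite functions on the line. The Cauchy--Schwarz inequality has the constant $1$ here, with equality for indicator functions. The gain of $1/10$ therefore keeps $f$ away from indicators, and this prevents the spectral density of a generator from dropping too abruptly.

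In the other direction, we show that $\G_d$ is contained in no $\Phi_D$ with $D>d+2$. For the usual tapers the condition of \cite{ZP} turns out to be exact: the generalized Wendland function with exponent $\mu>0$ and smoothness $\kappa\ge0$ is a generator if and only if $\mu\ge(d+3)/2+\kappa$. We have not compared this range in detail with the conditions in \cite{EP}, but no sufficient condition for the model \eqref{K} can give a wider one.

Two things are left open. We do not determine the value of $\gamma_*$, or what happens at $\gamma=\gamma_*$. Also, our temporal functions for $\Phi_{d+3}$ and for the Wendland family involve a small exponent $\alpha$, whose admissible range is obtained by compactness and is not explicit.

Section 2 collects notation and classical facts. Section 3 describes the temporal functions that serve a whole Schoenberg class. Section 4 contains the necessary conditions and the bounds for $\gamma_*$. Section 5 treats the Wendland and spherical generators.

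\section{Preliminaries}

As in \cite{ZP}, $\Phi(E)$ is the set of positive definite functions on a real linear space $E$, and a function on $E$ is called continuous if it is continuous on each finite-dimensional subspace. The set $\Phi(E)$ is stable under products, mixtures with nonnegative weights, pointwise limits and composition with linear maps. A real $f\in\Phi(E)$ satisfies $|f|\le f(0)$, and $\{t:f(t)=f(0)\}$ is a subgroup of $E$.

We write $\HH(E)$ for the set of continuous, strictly positive, nonconstant functions on $E$. Each $h\in\HH(E)$ is nonconstant on some line through the origin. Hence in all negative statements it is enough to consider $E=\R$. Generators are real and continuous on $[0,+\infty)$. For $\tau\in\R$ we put
\[
K_\tau(x,t):=h(t)^{-\tau}\varphi\big(\|x\|^2/h(t)\big),
\]
so that $K=K_{d/2}$. The letter $C$ denotes positive constants that may change from line to line, and $y_+^\delta$ means $y^\delta$ for $y>0$ and $0$ otherwise.

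For real $D\ge1$ let $\Omega_D(r):=\Gamma(D/2)(2/r)^{D/2-1}J_{D/2-1}(r)$, with $\Omega_D(0)=1$. The class $\Phi_D$ consists of the functions $\varphi$ of the form
\begin{equation}\label{sch}
\varphi(r^2)=\int_{[0,\infty)}\Omega_D(ru)\,dm(u),
\end{equation}
where $m$ is a finite nonnegative measure. For $n\in\N$, a continuous $\varphi$ lies in $\Phi_n$ if and only if $\varphi(\|x\|^2)\in\Phi(\R^n)$ \cite{Sch}. The classes $\Phi_D$ decrease as $D$ grows, by Sonine's integral \cite[\S12.11]{Wat}. Each is closed under products, by Gegenbauer's product formula \cite[\S11.41]{Wat}.

We say that $\varphi$ has the \emph{spectral profile} $g$ in $\R^n$ if $g(\|v\|^2)$ is integrable over $\R^n$ and
\[
\varphi(\|x\|^2)=\int_{\R^n}e^{i(x,v)}g(\|v\|^2)\,dv,\qquad x\in\R^n .
\]
In these terms Sonine's integral reads
\begin{equation}\label{sonine}
\Omega_{n+2+2\delta}(\|x\|)=C_{n,\delta}\int_{\R^n}e^{i(x,v)}(1-\|v\|^2)_+^{\delta}\,dv,\qquad \delta>-1,
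\end{equation}
with $C_{n,\delta}>0$. The case $\delta=0$ shows that a function with a nonnegative, nonincreasing profile in $\R^d$ belongs to $\Phi_{d+2}$. Conversely, if $\varphi$ has the profile $g_{d+2}\ge0$ in $\R^{d+2}$, then integrating out two variables gives its profile in $\R^d$:
\begin{equation}\label{proj}
g_d(s)=\pi\int_s^\infty g_{d+2}(u)\,du,\qquad s>0 .
\end{equation}

We shall use the expansion \cite[\S5.4]{Wat}
\begin{equation}\label{square}
y^{-2\nu}J_\nu(y)^2=C\,{}_1F_2\big(\nu+\tfrac12;\nu+1,2\nu+1;-y^2\big),\qquad\nu>0,
\end{equation}
and Gauss's formula for $\psi=\Gamma'/\Gamma$,
\begin{equation}\label{gauss}
\psi(q)-\psi(p)=\int_0^\infty\frac{e^{-pu}-e^{-qu}}{1-e^{-u}}\,du,\qquad p,q>0 .
\end{equation}

Finally, we recall van der Corput's lemma \cite[Ch.~VIII, \S1.2]{St}. Let $\phi$ be real and smooth on a compact interval $I$, and let $\Lambda>0$. Suppose either that $\phi'$ is monotone and $|\phi'|\ge\Lambda$, or that $|\phi''|\ge\Lambda^2$. Then, with an absolute constant $C$,
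\begin{equation}\label{vdc}
\Big|\int_I Ae^{i\phi}\Big|\le \frac C\Lambda\Big(\sup_I|A|+\int_I|A'|\Big),\qquad A\in C^1(I).
\end{equation}

\section{The Gneiting class with generators of finite dimension}

We begin with a version of \cite[Lemma 2]{ZP} in which the spectral density, rather than the generator, is assumed integrable.

\begin{lemma}\label{spec}
Let $\varphi$ have a spectral profile $g$ in $\R^d$ that is continuous on $(0,+\infty)$. Let $h>0$ on $E$ and $\tau\in\R$. Then
\[
K_\tau\in\Phi(\R^d\times E)\iff h^{d/2-\tau}g(\lambda h)\in\Phi(E)\quad\forall\lambda>0 .
\]
\end{lemma}

\begin{proof}
A dilation of $v$ gives
\[
K_\tau(x,t)=\int_{\R^d}e^{i(x,v)}f_v(t)\,dv,\qquad f_v:=h^{d/2-\tau}g(\|v\|^2h).
\]
If $f_v\in\Phi(E)$ for all $v\ne0$, this is a mixture of positive definite functions.

Conversely, let $K_\tau$ be positive definite, and fix finitely many $t_j\in E$ and $a_j\in\mathbb C$. The function $x\mapsto\sum_{j,k}a_j\bar a_kK_\tau(x,t_j-t_k)$ lies in $\Phi(\R^d)$. It is the Fourier transform of $v\mapsto\sum_{j,k}a_j\bar a_kf_v(t_j-t_k)$, which is integrable, and continuous for $v\neq0$. By Bochner's theorem and uniqueness of the Fourier transform, the latter function is nonnegative for all $v\ne0$.
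\end{proof}

The next statement is the finite-dimensional counterpart of \cite[Theorem 3]{ZP}. The idea of drawing generators from a Schoenberg class appears in \cite{EP}. What we need is an equivalence that is valid for real dimensions.

\begin{theorem}\label{char}
Let $d\in\N$, $\delta>0$ and $h>0$ on $E$. Then conditions 1 and 2 below are equivalent.
\begin{enumerate}
\item $K\in\Phi(\R^d\times E)$ for every $\varphi\in\Phi_{d+2+2\delta}$.
\item $(r-h)_+^\delta\in\Phi(E)$ for every $r>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $K^0$ be the function \eqref{K} generated by $\varphi(r^2)=\Omega_{d+2+2\delta}(r)$. By \eqref{sonine} and Lemma~\ref{spec}, condition 2 holds exactly when $K^0$ is positive definite. For a general $\varphi\in\Phi_{d+2+2\delta}$, formula \eqref{sch} gives $K(x,t)=\int K^0(ux,t)\,dm(u)$.
\end{proof}

Condition 2 does not involve $d$. We define
\begin{equation}\label{crit}
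\Delta:=\big\{\delta>0:\ \exists h\in\HH(\R)\ \ \forall r>0\ \ (r-h)_+^\delta\in\Phi(\R)\big\},
\qquad \gamma_*:=2+2\inf\Delta .
\end{equation}
Since the classes $\Phi_D$ decrease, Theorem~\ref{char} shows that $\delta\in\Delta$ implies $[\delta,+\infty)\subset\Delta$.

\begin{description}
\item[Example 1] For $h(t)=1+|t|$, the function $(r-h)_+$ is zero or a triangle. Hence $1\in\Delta$, and this $h$ serves all of $\Phi_{d+4}$.
\item[Example 2] For $h(t)=1+|t|^\alpha$, condition 2 says that $(1-|t|^\alpha)_+^\delta\in\Phi(\R)$. Finding the least such $\delta$ is Kuttner's problem \cite{Ku}. Numerical work (see \cite{MR,GKR}) puts its limit as $\alpha\to0$ near $0.43$.
\end{description}

We need only that the threshold in Example 2 falls below $1/2$. We make no claim of novelty for this fact, but we prove it so that nothing below depends on a computation.

\begin{lemma}\label{kut}
There are $\alpha_0>0$ and $\delta_0\in(0,\frac12)$ such that $(1-|t|^\alpha)_+^{\delta_0}\in\Phi(\R)$ whenever $0<\alpha\le\alpha_0$.
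\end{lemma}

\begin{proof}
For $0\le\alpha\le\frac14$ and $\frac25\le\delta\le\frac12$ put
\[
\ell(t):=\int_t^1y^{\alpha-1}dy,\qquad p(t):=t^{\alpha-1}\ell(t)^{\delta-1},\qquad
S_{\alpha,\delta}(\xi):=\int_0^1p(t)\sin\xi t\,dt .
\]
For $\alpha>0$, integration by parts gives
\[
\int_0^1(1-t^\alpha)^\delta\cos\xi t\,dt=\delta\alpha^\delta\,\frac{S_{\alpha,\delta}(\xi)}{\xi}.
\]
We have $1-t\le\ell(t)\le\log(1/t)$, and so $p(t)\le t^{-1}(1-t)^{-3/5}$. Hence $S_{\alpha,\delta}(\xi)/\xi$ extends to a jointly continuous function of $\alpha$, $\delta$ and $\xi\ge0$, which is positive at $\xi=0$. By compactness it suffices to prove two claims:
\begin{description}
\item[i.] $S_{0,1/2}(\xi)>0$ for all $\xi>0$;
\item[ii.] $S_{\alpha,\delta}(\xi)>0$ for $\xi\ge\xi_0$, where $\xi_0$ does not depend on $\alpha$ and $\delta$.
\end{description}

We start with claim \textbf{i}. For $z>0$,
\[
\int_0^1\frac{t^z\,dt}{t\sqrt{\log(1/t)}}=\sqrt{\frac\pi z},\qquad
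\int_0^1\frac{t^z\,dt}{\sqrt{t(1-t^2)}}=\frac{\sqrt\pi}2\,\frac{\Gamma(\frac z2+\frac14)}{\Gamma(\frac z2+\frac34)} .
\]
Let $Q(z)$ be the first integral divided by the second. Then $Q(+\infty)=\sqrt2$, and \eqref{gauss} gives
\[
-(\log Q)'(z)=\int_0^\infty e^{-zu}\,u\,k(u)\,du,\qquad k(u):=\frac1{2u}\Big(1-\frac1{\cosh(u/2)}\Big)>0 .
\]
Therefore $Q(z)=\sqrt2\exp\int_0^\infty e^{-zu}k(u)\,du$. Expanding the exponential, we see that $Q$ is the Laplace transform of a measure $\rho$ on $[0,\infty)$ with $d\rho\ge k(u)\,du$. Now expand the sine in its power series and use $z=1,3,5,\dots$; all sums and integrals converge absolutely. We obtain
\[
S_{0,1/2}(\xi)=\int T(\xi e^{-u})\,d\rho(u),\qquad
T(\xi):=\int_0^1\frac{\sin\xi t\,dt}{\sqrt{t(1-t^2)}}=C\xi\,{}_1F_2\Big(\frac34;\frac54,\frac32;-\frac{\xi^2}4\Big).
\]
By \eqref{square}, $T(\xi)=C\sqrt\xi\,J_{1/4}(\xi/2)^2$. This is nonnegative and has isolated zeros, so claim \textbf{i} follows.

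For claim \textbf{ii}, note that
\[
\frac{tp'(t)}{p(t)}=\alpha-1+(1-\delta)\Big(\int_1^{1/t}y^{\alpha-1}dy\Big)^{-1}.
\]
The right side increases to $+\infty$ on $(0,1)$, and it is at most $-\frac34+\frac15<-\frac12$ for $t\le e^{-3}$. So $p$ decreases up to a point $t_1>e^{-3}$ and increases afterwards. Moreover, $p(2t)\le p(t)/\sqrt2$ when $2t\le e^{-3}$.

Put $p_2(t):=p(\max\{t,t_1\})$ and $p_1:=p-p_2$, and extend $p_1$ by zero for $t\ge1$. Let $a:=\pi/\xi\le e^{-3}/2$. Since $p_1$ is nonincreasing, every full period of the sine contributes a nonnegative amount to $\int p_1(t)\sin\xi t\,dt$. Keeping only the first period, we find
\[
\int_0^1p_1(t)\sin\xi t\,dt\ge\int_0^a\big(p(t)-p(t+a)\big)\sin\xi t\,dt
\ge \frac{a\,p(a)}C\ge\frac{a^{1/4}}{C(\log(1/a))^{3/5}} .
\]
Since $p_2$ is nondecreasing and $0\le p_2\le p$, the second mean value theorem gives
\[
\Big|\int_0^1p_2(t)\sin\xi t\,dt\Big|\le\frac2\xi\,p(1-a)+\int_{1-a}^1p(t)\,dt\le Ca^{2/5}.
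\]
The constants are absolute, and the first bound exceeds the second when $a$ is small. This proves claim \textbf{ii}.
\end{proof}

\section{Necessary conditions and the critical dimension}

For integrable generators, the following theorem restates the monotonicity of the spectral density proved in \cite[Theorem 4]{ZP}. We use the same argument, after a smoothing step that removes the integrability assumption.

\begin{theorem}\label{nec}
$\G_d\subset\Phi_{d+2}$ for every $d\in\N$.
\end{theorem}

\begin{proof}
Let $K$ be positive definite, with $h\in\HH(\R)$ and $\varphi\not\equiv0$. Multiplying $h$ by a constant only rescales $K$ and $x$, so we may take $h(0)=1$. The margins of $K$ show that $\varphi\in\Phi_d$ and $h^{-d/2}\in\Phi(\R)$. Hence $h\ge1$, and the range of $h$ contains an interval $[1,b]$ with $b>1$.

For $0<\varepsilon<1$ let $\eta_\varepsilon$ be a continuous probability density supported in $[1-\varepsilon,1+\varepsilon]$. The function $\varphi_\varepsilon(s):=\int\varphi(us)\eta_\varepsilon(u)\,du$ generates a positive definite function \eqref{K} with the same $h$. The spectral measure of $\varphi_\varepsilon(\|x\|^2)$ consists of a possible atom at the origin and a density $g(\|v\|^2)$, where $g\ge0$ is continuous on $(0,+\infty)$.

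The atom does not affect the second half of the proof of Lemma~\ref{spec}, so $g(\lambda h)\in\Phi(\R)$ for all $\lambda>0$. Thus $g(\lambda u)\le g(\lambda)$ for $1\le u\le b$, which means that $g$ is nonincreasing. Consequently $\varphi_\varepsilon(\|\cdot\|^2)\in\Phi(\R^{d+2})$, and we let $\varepsilon\to0$.
\end{proof}

The monotonicity just obtained comes from the inequality $|f|\le f(0)$ alone. To go further we need a property of positive definite functions that is special to the line. The next lemma fails on $\mathbb Z$, where the indicator of $\{0\}$ is positive definite. Splitting a function into positive and negative frequencies and expanding a power is a device of M.~Riesz \cite{Ri}. We were led to it by the theorem of Stein and Weiss \cite{SW} that the distribution of the Hilbert transform of an indicator depends only on the measure of the set.

\begin{lemma}\label{five}
Let $f\in\Phi(\R)$ be continuous, nonnegative and compactly supported. Then
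\[
\Big(\int_\R f^3\Big)^2\le\frac9{10}\int_\R f\int_\R f^5 .
\]
\end{lemma}

\begin{proof}
We have $f(t)=\int e^{it\xi}q(\xi)\,d\xi$, where $q$ is even, nonnegative, bounded and integrable. Let $q_+$ and $q_-$ be the products of $q$ with the indicators of the positive and negative half-lines. Put $P(t):=\int e^{it\xi}q_+(\xi)\,d\xi$. Then $P\in L^2\cap L^\infty$ and $f=P+\bar P$. For integers $j,k\ge0$ with $j+k\ge2$, Plancherel's theorem gives
\[
I_{jk}:=\int_\R P^j\bar P^k=2\pi\,\big(q_+^{*j}*q_-^{*k}\big)(0)\ge0 .
\]
If $j=0$ or $k=0$, the convolution is a continuous function that vanishes on an open half-line ending at $0$, so $I_{jk}=0$. The binomial formula now yields
\[
\int f^3=3(I_{21}+I_{12})=3\int f|P|^2,\qquad
\int f^5\ge10(I_{32}+I_{23})=10\int f|P|^4 .
\]
Since $f\ge0$, we also have $\big(\int f|P|^2\big)^2\le\int f\int f|P|^4$. The three relations together give the result.
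\end{proof}

By averaging over the spatial frequency we can eliminate $h$ from this inequality. What remains is a condition on the generator alone.

\begin{theorem}\label{mom}
Assume that:
\begin{description}
\item[] 1) $\varphi$ has a spectral profile $g\not\equiv0$ in $\R^d$, which is continuous on $[0,+\infty)$ and decays faster than every power;
\item[] 2) $K_\tau\in\Phi(\R^d\times E)$ for some $\tau\in\R$ and some $h\in\HH(E)$.
\end{description}
Put $M_k(n):=\int_0^\infty g(s)^ks^{n-1}ds$. Then:
\begin{description}
\item[1.] $\displaystyle\limsup_{n\to\infty}\frac{M_3(n)^2}{M_1(n)M_5(n)}\le\frac9{10}$.
\item[2.] If $g(s)=(1-s)_+^\delta$ with $\delta>0$, then $\delta\ge\frac16$.
\end{description}
\end{theorem}

\begin{proof}
We may take $E=\R$ and $h(0)=1$. Put $\beta:=d/2-\tau$. By Lemma~\ref{spec}, $h^\beta g(\lambda h)\in\Phi(\R)$ for all $\lambda>0$. In particular $g\ge0$.

We first prove statement \textbf{1}. Integration against $\lambda^{n-1}d\lambda$ shows that $h^{\beta-n}\in\Phi(\R)$. Taking $n>\beta$, we see that $h\ge1$ and that $\{h=1\}$ is a closed subgroup of $\R$. This subgroup is proper, hence discrete. Choose $a>0$ such that $h(t)>1$ for $0<|t|\le a$, and put
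\[
\theta(t):=(1-|t|/a)_+\,h(t)^\beta,\qquad f_\lambda(t):=\theta(t)\,g(\lambda h(t)).
\]
Each $f_\lambda$ satisfies the hypotheses of Lemma~\ref{five}, and
\[
\int_0^\infty\lambda^{n-1}\int_\R f_\lambda(t)^k\,dt\,d\lambda=M_k(n)N_k(n),\qquad
N_k(n):=\int_{-a}^a\theta(t)^kh(t)^{-n}dt .
\]
Take square roots in Lemma~\ref{five}, integrate against $\lambda^{n-1}d\lambda$ and apply the Cauchy--Schwarz inequality. This gives
\[
\big(M_3(n)N_3(n)\big)^2\le\frac9{10}\,M_1(n)N_1(n)\,M_5(n)N_5(n).
\]
The origin is the only minimum point of the continuous function $h$ on $[-a,a]$. Hence the probability measures on $[-a,a]$ proportional to $h^{-n}dt$ converge weakly to the unit mass at $0$. Since $\theta(0)=1$, we obtain $N_3(n)^2/(N_1(n)N_5(n))\to1$, and statement \textbf{1} follows.

In the situation of statement \textbf{2}, $M_k(n)$ is a beta integral and $M_k(n)\sim\Gamma(1+k\delta)\,n^{-1-k\delta}$. The limit in statement \textbf{1} therefore equals
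\[
\frac{\Gamma(1+3\delta)^2}{\Gamma(1+\delta)\Gamma(1+5\delta)}=\prod_{j=1}^\infty\Big(1-\frac{4\delta^2}{(j+3\delta)^2}\Big),
\]
which decreases strictly in $\delta$. At $\delta=\frac16$ its value is
\[
\frac{\Gamma(3/2)^2}{\Gamma(7/6)\Gamma(11/6)}=\frac{\pi/4}{\frac16\cdot\frac56\cdot2\pi}=\frac9{10}.
\]
So $\delta<\frac16$ would contradict statement \textbf{1}.
\end{proof}

The generator in statement \textbf{2} is a Bessel function, which does not have compact support. However, its profile can be reproduced at a sparse sequence of high frequencies by a generator that does.

\begin{lemma}\label{comp}
Let $d\in\N$, $\delta>0$ and $D=d+2+2\delta$. There is $\varphi\in\Phi_D$ with $\varphi(0)>0$ such that $\varphi(\|x\|^2)$ is infinitely differentiable on $\R^d$ and supported in the unit ball, and such that its spectral profile $g$ in $\R^d$ satisfies
\begin{equation}\label{blow}
A_n\,g(R_n^2s)\to(1-s)_+^\delta\qquad\forall s>0
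\end{equation}
for some sequences of positive numbers $A_n$ and $R_n$.
\end{lemma}

\begin{proof}
Take an integer $N\ge D$. The convolution of a suitable smooth radial bump on $\R^N$ with itself gives $\chi\in\Phi_N\subset\Phi_D$ such that $\chi(0)=1$ and $\chi(\|x\|^2)$ is smooth and supported in the unit ball. On $\R^d$, the spectral density $\eta$ of $\chi(\|x\|^2)$ is a probability density.

For $R\ge2$ define $\varphi_R\in\Phi_D$ by $\varphi_R(r^2):=\Omega_D(Rr)\chi(r^2)$. By \eqref{sonine}, the derivatives of order $j$ of $\varphi_R(\|x\|^2)$ are $O(R^j)$ uniformly in $x$, and its spectral density is
\[
G_R(v)=C_{d,\delta}R^{-d}\int_{\R^d}\Big(1-\frac{\|v-w\|^2}{R^2}\Big)_+^\delta\eta(w)\,dw .
\]
Each $G_R$ is a Schwartz function. Also $0\le G_R\le C_{d,\delta}R^{-d}$, and $R^dG_R(Rv)\to C_{d,\delta}(1-\|v\|^2)_+^\delta$ as $R\to\infty$.

Put $R_1=2$. Using the rapid decay of $G_{R_1},\dots,G_{R_{n-1}}$, choose $R_n\ge2R_{n-1}$ so large that
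\[
\sum_{k<n}G_{R_k}(v)\le\frac{R_n^{-n-d}}n\qquad\text{for }\|v\|\ge\frac{R_n}n .
\]
Let $\varphi:=\sum_kR_k^{-k}\varphi_{R_k}$. Since $\sum_kR_k^{j-k}<\infty$ for every $j$, the function $\varphi$ lies in $\Phi_D$ and has the required smoothness and support. For fixed $v\ne0$,
\[
R_n^{n+d}g(R_n^2\|v\|^2)=\sum_kR_n^{n+d}R_k^{-k}G_{R_k}(R_nv).
\]
Once $n\ge1/\|v\|$, the terms with $k<n$ add up to at most $1/n$. The terms with $k>n$ add up to at most $C_{d,\delta}\sum_{k>n}R_n^{n-k}\le2C_{d,\delta}/R_n$. The term $k=n$ tends to $C_{d,\delta}(1-\|v\|^2)_+^\delta$. This proves \eqref{blow}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
The constant $\gamma_*$ defined in \eqref{crit} satisfies $\frac73\le\gamma_*<3$. For every $d\in\N$ the following statements hold.
\begin{description}
\item[1.] If $\gamma>\gamma_*$, there is $h\in\HH(\R)$ such that $K\in\Phi(\R^d\times\R)$ for all $\varphi\in\Phi_{d+\gamma}$. For $\gamma=3$ one can take $h(t)=1+|t|^\alpha$ with $0<\alpha\le\alpha_0$, where $\alpha_0$ is the absolute constant of Lemma~\ref{kut}.
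\item[2.] If $0\le\gamma<\gamma_*$, there is $\varphi\in\Phi_{d+\gamma}$ such that $\varphi(\|x\|^2)$ is infinitely differentiable and compactly supported, and $K\notin\Phi(\R^d\times E)$ for every $E$ and every $h\in\HH(E)$.
\item[3.] If $0\le\gamma<\frac73$, the function in statement \textbf{2} can be chosen so that $K_\tau\notin\Phi(\R^d\times E)$ for every $\tau\in\R$, every $E$ and every $h\in\HH(E)$.
\end{description}
\end{theorem}

\begin{proof}
If $\delta\in\Delta$, then by Lemma~\ref{spec} the generator with profile $(1-s)_+^\delta$ satisfies the assumptions of Theorem~\ref{mom} with $\tau=d/2$. Hence $\delta\ge\frac16$, and $\gamma_*\ge\frac73$. By Lemma~\ref{kut} and Example 2 we have $\delta_0\in\Delta$, so $\gamma_*\le2+2\delta_0<3$.

Statement \textbf{1} follows from Theorem~\ref{char}, Lemma~\ref{kut} and the inclusion $\Phi_{d+3}\subset\Phi_{d+2+2\delta_0}$.

For statement \textbf{2}, choose $\delta>0$ with $\gamma<2+2\delta<\gamma_*$. For statement \textbf{3}, require also $\delta<\frac16$. Take $\varphi$ from Lemma~\ref{comp}, and suppose that $K_\tau$ is positive definite for some $h\in\HH(\R)$. By Lemma~\ref{spec}, the functions $A_nh^{d/2-\tau}g(R_n^2\lambda h)$ are positive definite. Passing to the limit with \eqref{blow}, we get
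\[
h^{d/2-\tau}(1-\lambda h)_+^\delta\in\Phi(\R)\qquad\forall\lambda>0 .
\]
For $\tau=d/2$ this says that $\delta\in\Delta$, which contradicts $2+2\delta<\gamma_*$. For arbitrary $\tau$, Lemma~\ref{spec} and Theorem~\ref{mom} give $\delta\ge\frac16$, which contradicts the choice made for statement \textbf{3}.
\end{proof}

The generators just constructed lie in $\Phi_{d+2}$ and have compact support. Their spectral densities are therefore real-analytic, positive and strictly decreasing along rays, as Theorems 4 and 5 of \cite{ZP} require.

\section{Wendland and spherical generators}

We now show that the standard compactly supported models need only the two extra dimensions of Theorem~\ref{nec}. Their spectral densities are mixtures of squares of Bessel functions, so the following lemma contains the main work. Its proof rests on the fact that the sine transform, written in a logarithmic variable, is positive on squares of harmonic oscillations.

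\begin{lemma}\label{bessel}
Let $\nu>1$, $Y(s):=s^{1/2-\nu}J_\nu(s)$ and $W_\nu(s):=\int_s^\infty Y(u)^2du$. There is $\alpha_1(\nu)>0$ such that
\[
W_\nu\big(v(1+|t|^\alpha)\big)\in\Phi(\R)\qquad\text{for all } v>0,\ \ 0<\alpha\le\alpha_1(\nu).
\]
\end{lemma}

\begin{proof}
Constants in this proof may depend on $\nu$.

\textbf{i. Reduction to a sine transform.} The function $F(t):=W_\nu(v(1+|t|^\alpha))$ decreases to $0$ on $[0,+\infty)$. Put $S(\xi):=-\int_0^\infty F'(u)\sin\xi u\,du$. Dirichlet's integral and bounded convergence give
\[
F(t)=\lim_{N\to\infty}\frac2\pi\int_{1/N}^N\frac{S(\xi)}\xi\cos\xi t\,d\xi .
\]
So it is enough to show that $S(\xi)\ge0$ for $\xi>0$. After the substitution $\xi u=e^x$, the number $S(\xi)$ becomes a positive multiple of $L[e^{\alpha x}Y(s(x))^2]$, where
\[
L[q]:=\int_{-\infty}^{\infty}q(x)\sin(e^x)\,dx,\qquad s(x):=v(1+\xi^{-\alpha}e^{\alpha x}).
\]
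With $s_0:=s(0)$ and $\omega:=s'(0)$ we have
\begin{equation}\label{s}
s'=\omega e^{\alpha x},\qquad 0<s'\le\alpha s,\qquad e^{-\alpha|x|}\le s/s_0\le e^{\alpha|x|}.
\end{equation}

\textbf{ii. The functional $L$.} Suppose that $q\in C^1(\R)$ and
\begin{equation}\label{dom}
|q(x)|+|q'(x)|\le Ce^{|x|/2}.
\end{equation}
Then $L[q]$ exists as an improper integral, and integration by parts gives
\[
L[q]=\int_\R(1-\cos e^x)\,e^{-x}\big(q(x)-q'(x)\big)\,dx .
\]
The kernel here is at most $2e^{-|x|}$. Hence $L[q_n]\to L[q]$ if $q_n\to q$ and $q_n'\to q'$ pointwise, with \eqref{dom} holding uniformly in $n$.

For $|{\rm Re}\,z|<\frac12$ we have $L[e^{zx}]=B(z):=\Gamma(z)\sin(\pi z/2)$, and $B(0)=\pi/2$. Moreover,
\[
|B(iu)|^2=\frac\pi{2u}\tanh\frac{\pi u}2<B(0)^2\quad(u>0),\qquad
(\log B)''(0)=\frac{\pi^2}6-\frac{\pi^2}{12}>0 .
\]
The first inequality gives $L[\cos^2(ux+\vartheta)]>0$ for $u>0$ and $\vartheta\in\R$. The second says that $L[x]^2<L[1]L[x^2]$, so $L$ is positive on squares of nonzero real affine functions. Thus
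\begin{equation}\label{pos}
L[y^2]>0\quad\text{for every real solution } y\not\equiv0 \text{ of } y''+u^2y=0,\quad u\ge0 .
\end{equation}

Suppose now that the lemma is false. Then there is a sequence of triples $(\alpha,v,\xi)$ with $\alpha\to0$ and $L[e^{\alpha x}Y(s)^2]<0$. We omit the index. We may assume that $\alpha\le\frac16$ and that $\omega\to\omega_*\in[0,+\infty]$.

\textbf{iii. The case $\omega_*<\infty$.} Bessel's equation takes the form
\[
Y''+\frac{2\nu}sY'+\Big(1+\frac{1/4-\nu}{s^2}\Big)Y=0 .
\]
By \eqref{s}, every constant multiple $y(x)$ of $Y(s(x))$ satisfies
\[
y''+\omega^2e^{2\alpha x}y=a_1y'+a_0y,\qquad
a_1:=\alpha-2\nu\frac{s'}s,\quad a_0:=\Big(\nu-\frac14\Big)\Big(\frac{s'}s\Big)^2,
\]
and $|a_0|+|a_1|\le C\alpha$ on $\R$. Put $U:=y'^2+(\omega^2e^{2\alpha x}+\frac1{16})y^2$. Since $Y$ and $Y'$ have no common positive zero, we can normalize $y$ by $U(0)=1$. Using $|yy'|\le2U$, we get for small $\alpha$
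\[
|U'|=\Big|2y'(a_1y'+a_0y)+\tfrac18yy'+2\alpha\omega^2e^{2\alpha x}y^2\Big|\le\big(\tfrac14+C\alpha\big)U\le\tfrac13U .
\]
Hence $U\le e^{|x|/3}$, and $q=e^{\alpha x}y^2$ satisfies \eqref{dom} uniformly.

Along a subsequence, $(y(0),y'(0))$ converges to a nonzero vector. Solutions of a linear equation depend continuously on the coefficients and the initial data. So $y$ converges locally in $C^1$ to a nonzero solution $y_*$ of $y_*''+\omega_*^2y_*=0$. Then $L[e^{\alpha x}y^2]\to L[y_*^2]$, which is positive by \eqref{pos}. This is a contradiction.

\textbf{iv. The case $\omega_*=\infty$.} Here $s_0\ge\omega/\alpha\to\infty$. The asymptotic expansions of $J_\nu$ and $J_\nu'$ \cite[\S7.21]{Wat} give
\[
\pi uJ_\nu(u)^2=1+\sin(2u-\nu\pi)+\epsilon(u),\qquad|\epsilon(u)|+|\epsilon'(u)|\le C/u .
\]
The bound holds for all $u>0$, because $\epsilon$ and $\epsilon'$ are bounded on $(0,1]$. Put $A(x):=e^{\alpha x}(s/s_0)^{-2\nu}$. Then $A(0)=1$ and $|A'|\le C\alpha A$, so $A\le e^{|x|/4}$ for small $\alpha$. We have
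\[
\pi s_0^{2\nu}L[e^{\alpha x}Y(s)^2]=L[A]+L[A\,\epsilon(s)]+L[A\sin(2s-\nu\pi)].
\]
By step \textbf{ii}, $L[A]\to\pi/2$. By \eqref{s}, the function $A\,\epsilon(s)$ and its derivative are bounded by
\[
CA\,\frac{1+s'}s\le C\big(s_0^{-1}+\alpha\big)e^{|x|/2},
\]
so $L[A\,\epsilon(s)]\to0$. We shall have a contradiction once we show that $L[Ae^{2is}]\to0$.

For $j\in\mathbb Z$ let $T_j:=\int_j^{j+1}Ae^{2is}\sin(e^x)\,dx$. This is a combination of two integrals with amplitude $A$ and phases $\phi_\pm:=2s\pm e^x$, for which
\[
\phi_\pm'=2s'\pm e^x,\qquad\phi_\pm''=2\alpha s'\pm e^x .
\]
Each $\phi_\pm''$ changes sign at most once, so $\phi'_\pm$ has at most two intervals of monotonicity. For fixed $j$ we have $\phi'_\pm\to+\infty$ uniformly on $[j,j+1]$. Hence $T_j\to0$ by \eqref{vdc}.

It remains to prove the uniform bound $|T_j|\le Ce^{-|j|/4}$. For $j<0$ it follows from $|\sin e^x|\le e^x$. Let $j\ge0$ and $x\in[j,j+1]$. We always have $\phi_+''\ge e^j$. If $2\alpha s'(j)\le e^j/2$, then $2\alpha s'(x)\le e^x/2$, and so $|\phi_-''|\ge e^j/2$. Otherwise $2s'(x)\ge e^j/(2\alpha)\ge3e^j$, and so $\phi_-'\ge(3-e)e^j$. In each case \eqref{vdc} gives $|T_j|\le Ce^{-j/2}e^{j/4}$.

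By dominated convergence, $L[Ae^{2is}]=\sum_jT_j\to0$. Both cases are thus impossible, and the lemma follows.
\end{proof}

For $\mu>0$ and $\kappa\ge0$, the generalized Wendland function $w_{\mu,\kappa}$ vanishes for $r\ge1$ and is given on $[0,1)$ by
\[
w_{\mu,0}(r):=(1-r)^\mu,\qquad w_{\mu,\kappa}(r):=\int_r^1u(u^2-r^2)^{\kappa-1}(1-u)^\mu du\quad(\kappa>0).
\]
The case $\kappa=0$ is Askey's function. We use two known facts \cite{Za06,CH,BFFP}. With $a=\frac{n+1}2+\kappa$, the Fourier transform of $w_{\mu,\kappa}(\|x\|)$ on $\R^n$ equals
\begin{equation}\label{wend}
C\,{}_1F_2\Big(a;\,a+\frac\mu2,\,a+\frac{\mu+1}2;\,-\frac{\|v\|^2}4\Big),
\end{equation}
and $w_{\mu,\kappa}(\|x\|)\in\Phi(\R^n)$ if and only if $\mu\ge a$.

The spherical function of $\R^n$, or Euclid's hat, is the volume $e_n(r)$ of the intersection of two balls of diameter $1$ whose centres are at distance $r$. Its Fourier transform on $\R^n$ is $C\|v\|^{-n}J_{n/2}(\|v\|/2)^2$.

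The parameter region in statement \textbf{1} below is the Newton diagram of Cho and Yun \cite{CY}. For Askey's function, the mixture used in the proof is a scale mixture of Euclid's hat, as studied in \cite{Gn99}.

\begin{theorem}\label{fam}
Let $d\in\N$.
\begin{description}
\item[1.] Suppose that $\varphi$ has the spectral profile $C\,{}_1F_2(a;b,c;-s/4)$ in $\R^{d+2}$, where
\[
a>\tfrac32,\qquad b,c\ge a+\tfrac12,\qquad b+c\ge3a+\tfrac12 .
\]
Then $K\in\Phi(\R^d\times\R)$ for $h(t)=(1+|t|^\alpha)^2$ and $0<\alpha\le\alpha_1(a-\frac12)$.
\item[2.] Let $\varphi(r^2)=w_{\mu,\kappa}(r)$ with $\mu>0$ and $\kappa\ge0$. Then $\varphi\in\G_d$ if and only if $\mu\ge\frac{d+3}2+\kappa$. In that case
\[
(1+|t|^\alpha)^{-d}\,w_{\mu,\kappa}\Big(\frac{\|x\|}{1+|t|^\alpha}\Big)\in\Phi(\R^d\times\R),\qquad0<\alpha\le\alpha_1\big(\tfrac d2+1+\kappa\big).
\]
\item[3.] Let $\varphi(r^2)=e_{d+2}(r)$. Then $\varphi\in\G_d$, and $\varphi\notin\Phi_D$ for every real $D>d+2$.
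\end{description}
\end{theorem}

\begin{proof}
For statement \textbf{1}, we first note that
\[
e^{-bu}+e^{-cu}\le e^{-(a+1/2)u}+e^{-2au},\qquad u>0 .
\]
Indeed, we can decrease $b$ and $c$ until $b+c=3a+\frac12$, keeping both at least $a+\frac12$. Both then lie in $[a+\frac12,2a]$, and the inequality follows from convexity. As in \cite{Al}, consider
\[
M(z):=\frac{\Gamma(a+\frac12+z)\,\Gamma(2a+z)}{\Gamma(b+z)\,\Gamma(c+z)},\qquad z\ge0 .
\]
By \eqref{gauss} and the preceding inequality, $-(\log M)'$ is completely monotone, and hence so is $M$. Bernstein's theorem gives $M(z)=\int_{(0,1]}u^{2z}d\rho(u)$ with a finite measure $\rho\ge0$. Comparing Taylor coefficients, we obtain
\[
{}_1F_2(a;b,c;-s/4)=C\int_{(0,1]}{}_1F_2\big(a;a+\tfrac12,2a;-u^2s/4\big)\,d\rho(u).
\]
Put $\nu=a-\frac12$. By \eqref{square}, \eqref{proj} and Tonelli's theorem, the profile of $\varphi$ in $\R^d$ is continuous on $(0,+\infty)$ and equals
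\[
g_d(s)=C\int_{(0,1]}u^{-2}\,W_\nu\big(u\sqrt s/2\big)\,d\rho(u).
\]
Lemma~\ref{bessel} shows that $g_d(\lambda h)\in\Phi(\R)$ for all $\lambda>0$. It remains to apply Lemma~\ref{spec}.

In statement \textbf{2}, the necessity follows from Theorem~\ref{nec} and the criterion quoted after \eqref{wend}, with $n=d+2$. If $\mu\ge a=\frac{d+3}2+\kappa$, the parameters in \eqref{wend} satisfy the conditions of statement \textbf{1}, which gives the sufficiency.

For statement \textbf{3}, put $n=d+2$. By \eqref{square}, statement \textbf{1} applies with $a=\frac{n+1}2$, $b=a+\frac12$ and $c=2a$. So $\varphi\in\G_d$.

Suppose that \eqref{sch} holds with some $D>n$. Since $e_n$ has compact support, $m$ has no atom at $0$. The support of $m$ is unbounded, since otherwise $e_n$ would be real-analytic. By \eqref{sonine} with $\delta=(D-n-2)/2>-1$, the profile of $\varphi$ in $\R^n$ equals
\[
C\int u^{-n}(1-s/u^2)_+^\delta\,dm(u)
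\]
for almost all $s$. On any interval $0<s\le s_1$, the part of the integral with $u^2\ge2s_1$ is bounded below by a positive constant. This is impossible, because the profile $Cs^{-n/2}J_{n/2}(\sqrt s/2)^2$ is continuous and has zeros.
\end{proof}

\begin{description}
\item[Example 3] Wendland's taper $(1-r)_+^4(1+4r)$ is a multiple of $w_{3,1}$. It generates a covariance \eqref{K} with some $h\in\HH(\R)$ when $d=1$. In the plane it does so for no $h\in\HH(E)$, although it is positive definite in $\R^3$. The function $(1-r)_+^5(1+5r)$ and Askey's function $(1-r)_+^3$ are generators exactly for $d\le3$.
\item[Example 4] The spherical model $e_3$ is a generator for $d=1$, and the pentaspherical model $e_5$ is a generator for $d=3$. By Theorem~\ref{nec}, neither is a generator in any higher spatial dimension.
\end{description}

\end{document}
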